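\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]

\title{The Multi-Armed Bandit, by Direct Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A short proof is given that a priority rule, found by row operations, is
optimal for the multi-armed bandit with linear or exponential utility. The
value of the rule is shown to satisfy the optimality inequalities by means of
two linear identities. One says that removing a state leaves the gaps in these
inequalities unchanged. The other says that plays of different bandits commute.
No policy is rearranged, no stopping time is used, and the existence of an
optimal policy is not presupposed. It follows that a feasible problem with $W$
constraints is solved by an initial randomization over at most $W+1$ priority
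rules.
\end{abstract}

\section{Introduction}

In the \emph{multi-armed bandit}, several Markov chains with rewards, called
bandits, compete for the attention of one player. Each period, the player
advances one of them by a single transition while the others stand still. The
list of their current states is a \emph{multi-state}. A \emph{labeling} numbers
all states of all bandits $1,2,\dots$, and the \emph{priority rule} keyed to it
always plays the bandit whose current state is numbered lowest. Gittins and
Jones \cite{GJ,G} discovered that some priority rule maximizes expected
discounted income.

Their theorem has many proofs. Whittle \cite{Wh} verified the optimality
equation for a function assembled from a family of stopping problems; Scully and
Terenin \cite{ST} give a recent proof by verification. Weber \cite{We} used
optimal stopping to bound income by charges that can be sorted along each sample
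path. Bertsimas and Ni\~no-Mora \cite{BN} used conservation laws and duality.
Closest to the present paper is the short proof of Tsitsiklis \cite{T}, which
has two parts. An interchange argument, in which one play is moved ahead of a
random number of others, shows that the state with the best reward rate deserves
top priority. That state is then removed, and induction takes over. All of these
proofs concern linear utility.

Denardo, Park and Rothblum \cite{DPR} extended the theorem to state-dependent
termination and to exponential utility, where the transition rates out of a
state can sum to more than $1$. Denardo, Feinberg and Rothblum \cite{DFR}
computed an optimal labeling for that model by row operations (their
Proposition~6.1). They deduced, for linear utility, that $W$ constraints can be
met optimally by randomizing over $W+1$ priority rules (their Section~7). Both
results rest on their Proposition~5.1, that a best state deserves top priority.
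For this they cite an interchange argument in \cite{DPR}, remarking that they
know no simple proof.

All three results are proved below from first principles. The induction of
\cite{T} and the algorithm of \cite{DPR,DFR} are retained, but the interchange
argument is dropped. Instead of improving an arbitrary policy, we fix the value
of the priority rule and check that no single deviation from it is profitable.
The check is one identity, (\ref{commute}), which serves for all three utility
functions. That identity is akin to the recursion that Berry \cite{B} obtained,
by considering the first two pulls, for the advantage of one arm in a
finite-horizon two-armed problem. What appears to be new is its application to
the value of a priority rule, where the one term of the wrong sign vanishes and
row operations account for the others.

Sections 2 and 3 describe the model and the row operations. Section 4 proves
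that the priority rule is optimal, and Section 5 adds the constraints.

\section{The model}

The model is that of \cite{DFR}. Bandits $1,\dots,K$ have disjoint, nonempty,
finite state sets $N_1,\dots,N_K$, whose union is $N$. A multi-state is an
element $s$ of $S=N_1\times\dots\times N_K$. For $j\in N_k$, the multi-state
obtained from $s$ by putting $j$ in place of $s_k$ is written $s[j]$.

The data are a \emph{reward} $r(i)$ for each state $i$ and a nonnegative
$N\times N$ matrix $q$ of \emph{transition rates}, with $q(i,j)=0$ when $i$ and
$j$ lie in different bandits. With $e$ as the vector of $1$'s, set
\[
d=(I-q)e, \qquad\text{so that}\qquad d(i)=1-\sum_j q(i,j).
\]

\subsection{Utility}

These data arise as follows. A play in state $i$ leads to $j$ with probability
$P(i,j)$ and pays $x(i,j)$, where $j=0$ signifies that all play ends. Linear
utility gives
\[
q(i,j)=P(i,j),\qquad r(i)=\sum_{j\in N\cup\{0\}}P(i,j)\,x(i,j),
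\]
and a discount factor can be absorbed into $q$. The exponential utility function
$\pm\exp(\pm\lambda x)$, with $\lambda>0$, gives
\[
q(i,j)=P(i,j)\exp(\pm\lambda x(i,j)),\qquad
r(i)=\pm P(i,0)\exp(\pm\lambda x(i,0)).
\]
The upper signs describe a risk-seeking player and the lower signs a risk-averse
one. From here on, only $q$ and $r$ matter.

\subsection{The hypothesis}

\noindent\textbf{Hypothesis C.} The matrix $q$ is \emph{transient}, meaning that
$q^t\to0$, and at least one of the following holds:
\[
\text{(RN)}\quad d\ge0,\qquad\qquad
\text{(RA)}\quad r\le0,\qquad\qquad
\text{(RS)}\quad r\ge0.
\]

Each of the three conditions places all the points $(d(j),r(j))$ in a closed
half-plane $H$ whose boundary passes through the origin. Nothing else about them
will be needed.

Write $f\gg0$ if every entry of $f$ is positive. A nonnegative matrix $q$ is
transient exactly when
\begin{equation}\label{transient}
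(I-q)f\gg0\quad\text{for some } f\gg0 .
\end{equation}
Indeed, if $q$ is transient, its spectral radius is below $1$ and
$f=\sum_{t\ge0} q^te$ serves. Conversely, (\ref{transient}) gives $qf\le cf$ for
some $c\in(0,1)$, so $q^tf\le c^tf\to0$. Note that (\ref{transient}) forces
$q(i,i)<1$ for each $i$.

\subsection{Policies and gaps}

For a function $v$ on $S$, put
\[
(Q_kv)(s)=\sum_{j\in N_k}q(s_k,j)\,v(s[j]),\qquad R_k(s)=r(s_k).
\]
The \emph{gaps} of $v$ are the functions
\begin{equation}\label{gap}
g_k=(I-Q_k)v-R_k,\qquad k=1,\dots,K.
\end{equation}
Thus $g_k(s)$ is what is lost by playing bandit $k$ once before collecting $v$.

A \emph{policy} $\sigma$ may randomize and may depend on the history. Fix an
initial multi-state $\hat s$. Weight each finite history by the product of the
rates of its transitions and the probabilities of its choices. Let $z_t(s,k)$ be
the total weight of the histories that reach $s$ after $t$ plays and then choose
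bandit $k$. For every $v$,
\begin{equation}\label{flow}
\sum_{s,k}z_0(s,k)v(s)=v(\hat s),\qquad
\sum_{s,k}z_{t+1}(s,k)v(s)=\sum_{s,k}z_t(s,k)(Q_kv)(s).
\end{equation}
The expected utility of $\sigma$ is
\begin{equation}\label{value}
V^\sigma(\hat s)=\sum_{t\ge0}\sum_{s,k}z_t(s,k)R_k(s).
\end{equation}
An initial randomization over policies averages their weights, and hence their
expected utilities.

To see that (\ref{value}) converges, take $f$ and $c$ as above and, following
\cite{DPR,DFR}, set $Y(s)=\prod_k f(s_k)>0$. Then $Q_kY\le cY$ for each $k$, so
(\ref{flow}) gives $\sum_{s,k}z_t(s,k)Y(s)\le c^tY(\hat s)$. The weights
therefore tend to $0$ geometrically.

If a policy $\pi$ plays bandit $\pi(s)$ whenever it observes $s$, splitting off
the first term of (\ref{value}) shows that the gaps of $v=V^\pi$ satisfy
\begin{equation}\label{tight}
g_{\pi(s)}(s)=0\qquad\text{for all } s\in S.
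\end{equation}
The standard test of optimality concerns the other gaps.

\begin{prop}\label{verify}
Let $q$ be transient. If all gaps of $v$ are nonnegative, then $v\ge V^\sigma$
for every policy $\sigma$.
\end{prop}

\begin{proof}
Put $A_t=\sum_{s,k}z_t(s,k)v(s)$, so that $A_0=v(\hat s)$ and $A_t\to0$. Since
$R_k\le v-Q_kv$, equations (\ref{flow}) and (\ref{value}) give
$V^\sigma(\hat s)\le\sum_t(A_t-A_{t+1})=v(\hat s)$.
\end{proof}

\section{Comparison and data revision}

The labeling is built by repeatedly selecting a state and removing it. This
section describes the two operations.

\subsection{Selecting a state}

Call state $i$ \emph{best} if
\begin{equation}\label{best}
r(i)d(j)-r(j)d(i)\ge0\qquad\text{for all } j\in N.
\end{equation}
Under Hypothesis C a best state exists. To find one, write
$(d(j),r(j))=\ell_j(\cos\theta_j,\sin\theta_j)$, with $\ell_j\ge0$ and with
$\theta_j$ in the closed $180^\circ$ interval of angles that describes $H$. Give
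the origin the largest angle in that interval. Since
\begin{equation}\label{angle}
r(i)d(j)-r(j)d(i)=\ell_i\ell_j\sin(\theta_i-\theta_j),
\end{equation}
any state of largest angle is best.

\subsection{Removing a state}

Let $i\in N_k$, with $N_k\ne\{i\}$. To \emph{remove} $i$ is to delete it and to
give the remaining states $j,p$ of bandit $k$ the data
\begin{equation}\label{revise}
\bar q(j,p)=q(j,p)+m(j)q(i,p),\qquad \bar r(j)=r(j)+m(j)r(i),
\end{equation}
where $m(j)=q(j,i)/[1-q(i,i)]\ge0$. The other bandits are left alone. This is
the revision used in \cite{DPR,DFR}; see also Sonin \cite{S}. As is observed in
\cite{DFR}, it is a row operation: adding $m(j)$ times row $i$ of $I-q$ to row
$j$ clears the entry in column $i$ and leaves row $j$ of $I-\bar q$. Hence, for
every function $h$ on $N_k$ and every $j\in N_k\setminus\{i\}$,
\begin{equation}\label{row}
[(I-\bar q)h](j)=[(I-q)h](j)+m(j)\,[(I-q)h](i).
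\end{equation}
Both the hypothesis and the gaps survive this operation.

\begin{prop}\label{remove}
Under Hypothesis C, let state $i\in N_k$ be removed.
\begin{itemize}
\item[(a)] The revised model satisfies Hypothesis C, with the same half-plane.
\item[(b)] Let $v$ have $g_k(s)=0$ whenever $s_k=i$. At the multi-states with
$s_k\ne i$, the gaps of $v$ are the same in the revised model as in the original
one.
\end{itemize}
\end{prop}

\begin{proof}
Clearly $\bar q\ge0$. Taking $h=f$ in (\ref{row}) shows that (\ref{transient})
persists. Taking $h=e$ gives
\begin{equation}\label{cone}
(\bar d(j),\bar r(j))=(d(j),r(j))+m(j)\,(d(i),r(i))\in H,
\end{equation}
which proves (a). For (b), only $g_k$ could change. Taking $h(p)=v(s[p])$ and
$j=s_k$ in (\ref{row}), and subtracting $\bar r(j)$, gives
\[
\bar g_k(s)=g_k(s)+m(s_k)\,g_k(s[i])=g_k(s).\qedhere
\]
\end{proof}

\section{Optimization}

By Proposition \ref{remove}(a), the following procedure can always be carried
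out under Hypothesis C.

\medskip
\noindent\textbf{Optimizer}
\begin{enumerate}
\item Select a best state $i$ of the current model, and give it the lowest label
not yet used.
\item If $i$ is the last state left in its bandit, distribute the unused labels
arbitrarily and stop. Otherwise, remove $i$ and return to Step 1.
\end{enumerate}

Every run of the Optimizer of \cite{DFR} is a run of this one, because that
procedure selects a state of largest angle.\footnote{It selects a state that is
``weakly preferable'' to all others. There, $i$ is weakly preferable to $j$ if
(\ref{angle}) is positive, or if it is zero and the category of $i$ does not
exceed that of $j$. Categories 1, 2 and 3 correspond to the top, the interior
and the bottom of the interval of angles, so the relation is
$\theta_i\ge\theta_j$. The ratio in (5.5) of the arXiv version of \cite{DFR},
which is meant to encode this relation under RA, should have the opposite sign.}
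The main result can now be stated.

\begin{prop}\label{main}
Under Hypothesis C, let $\pi$ be the priority rule keyed to any labeling that
the Optimizer constructs. Then $V^\pi(s)\ge V^\sigma(s)$ for every multi-state
$s$ and every policy $\sigma$.
\end{prop}

\begin{proof}
For $k\ne l$, the operators $Q_k$ and $Q_l$ act on different coordinates of $s$,
so they commute. Also, $R_l$ does not depend on $s_k$, so
$[(I-Q_k)R_l](s)=d(s_k)r(s_l)$. By (\ref{gap}), the gaps of any function $v$
therefore obey
\begin{equation}\label{commute}
[(I-Q_k)g_l](s)-[(I-Q_l)g_k](s)=r(s_k)d(s_l)-r(s_l)d(s_k).
\end{equation}

In view of Proposition \ref{verify}, it is enough to show that a function $v$
satisfying (\ref{tight}) has nonnegative gaps. We use induction on $|N|$. Let
$i\in N_k$ be the state labeled $1$. The rule $\pi$ plays bandit $k$ wherever
$i$ is present, so
\begin{equation}\label{face}
g_k(s)=0\qquad\text{whenever } s_k=i.
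\end{equation}

\emph{Multi-states with $s_k\ne i$.} There are none if $N_k=\{i\}$, as happens
when $|N|=K$, where the induction starts. Otherwise, remove $i$. The later steps
of the Optimizer form a run on the revised model, and the resulting priority
rule is the restriction of $\pi$. By (\ref{face}) and Proposition \ref{remove},
that model satisfies Hypothesis C and has the same gaps. Thus (\ref{tight})
holds in it, and these gaps are nonnegative by induction.

\emph{Multi-states with $s_k=i$.} Let $l\ne k$. A play of bandit $l$ leaves
bandit $k$ in state $i$, so (\ref{face}) gives $[(I-Q_l)g_k](s)=0$. Equation
(\ref{commute}) now reads
\[
[1-q(i,i)]\,g_l(s)
=\sum_{j\in N_k\setminus\{i\}}q(i,j)\,g_l(s[j])
+\bigl[r(i)d(s_l)-r(s_l)d(i)\bigr].
\]
The sum is nonnegative by the preceding case, and the last bracket is
nonnegative because $i$ is best. Since $q(i,i)<1$, it follows that
$g_l(s)\ge0$.
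\end{proof}

\subsection{Two consequences}

Any best state can be given label $1$. Hence it is optimal to play that state's
bandit at every multi-state that contains it. This is Proposition~5.1 of
\cite{DFR}, which is here a consequence of the main result rather than a step
toward it.

The familiar index form of the theorem also follows. Run the Optimizer on each
bandit alone, always selecting a largest angle, and define the \emph{index} of a
state as its angle when selected. Within a bandit, successive indices do not
increase. This is trivial after an index at the top of the interval. After a
smaller index $\theta$, the points on the right of (\ref{cone}) are nonzero and
lie in the sector of $H$ with angles at most $\theta$. That sector is narrower
than $180^\circ$, so the revised points are nonzero and lie in it too. Now merge
the $K$ lists by decreasing index, preserving the order within each. Each state
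of the merged list has the largest current angle when its turn comes, so
Proposition \ref{main} applies. Thus an optimal rule plays a state of largest
index, and each index depends only on the data of its own bandit.

\section{Optimization with constraints}

Now let there be rewards $r_0,r_1,\dots,r_W$ of $W+1$ types, with a common
transient matrix $q$. Assume that one and the same condition among RN, RA and RS
holds for every type. Condition RN, which is the case treated in \cite{DFR},
puts no restriction on the rewards. Fix the initial multi-state $\hat s$, let
$V_w^\sigma$ be the value of (\ref{value}) for rewards $r_w$, and write
$U^\sigma=(V^\sigma_0,\dots,V^\sigma_W)$. The \emph{constrained problem} is to
maximize $V_0^\sigma$ over all policies $\sigma$ for which $V_w^\sigma\ge C_w$
for $w=1,\dots,W$.

The passage from Proposition \ref{main} to this problem uses linear programming,
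as in \cite{DFR}. Side constraints for branching bandits were treated earlier by
Bertsimas, Paschalidis and Tsitsiklis \cite{BPT}.

For \emph{prices} $y=(y_1,\dots,y_W)\ge0$, the rewards
$r^y=r_0+\sum_{w=1}^Wy_wr_w$ satisfy Hypothesis C. Let $\Pi$ be the set of
priority rules that the Optimizer can produce from $r^y$ as $y$ varies. This set
is finite and nonempty, and each of its members is optimal for an unconstrained
problem. No other policies are needed.

\begin{prop}\label{dominate}
For each policy $\sigma$, some convex combination of the vectors $U^\pi$,
$\pi\in\Pi$, is at least as large as $U^\sigma$ in every coordinate.
\end{prop}

\begin{proof}
If not, $U^\sigma$ lies outside the closed convex set
$\operatorname{conv}\{U^\pi:\pi\in\Pi\}-\mathbb R_+^{W+1}$. A separating
hyperplane gives a vector $\mu$ with $\mu\cdot U^\sigma>\mu\cdot U^\pi$ for all
$\pi\in\Pi$, and $\mu\ge0$ because the set is closed under decreasing any
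coordinate. These finitely many strict inequalities survive a small increase in
$\mu_0$, so we may rescale to $\mu=(1,y)$. Then $\sigma$ does better than every
rule in $\Pi$ for the rewards $r^y$, contrary to Proposition \ref{main}.
\end{proof}

The constrained problem thus reduces to the linear program
\begin{equation}\label{lp}
\begin{aligned}
\text{maximize}\quad&\sum_{\pi\in\Pi}\alpha^\pi V_0^\pi\\
\text{subject to}\quad&\sum_{\pi\in\Pi}\alpha^\pi=1,\qquad
\sum_{\pi\in\Pi}\alpha^\pi V_w^\pi\ge C_w\quad(1\le w\le W),\qquad\alpha\ge0.
\end{aligned}
\end{equation}

\begin{prop}\label{constrained}
If any policy meets the constraints, then the constrained problem is solved by
an initial randomization over at most $W+1$ priority rules in $\Pi$. Moreover,
there is a single vector $y\ge0$ of prices such that each rule used is optimal
from $\hat s$ for the unconstrained problem with rewards $r^y$.
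\end{prop}

\begin{proof}
By Proposition \ref{dominate}, program (\ref{lp}) is feasible, and its value is
at least that of every policy that meets the constraints. It is bounded, and
each of its feasible solutions is realized by an initial randomization. Written
with surplus variables, it has $W+1$ equations, so a basic optimal solution has
at most $W+1$ positive weights $\alpha^\pi$.

Duality supplies a number $y_0$ and prices $y\ge0$ such that
$V_0^\pi+\sum_{w=1}^Wy_wV_w^\pi\le y_0$ for all $\pi\in\Pi$, with equality when
$\alpha^\pi>0$. Since $\Pi$ contains a rule that is optimal for $r^y$, every rule
that attains equality is optimal for $r^y$ from $\hat s$.
\end{proof}

The set $\Pi$ need not be listed. For given prices, one run of the Optimizer
finds a column of (\ref{lp}) whose reduced cost is largest, and this is the
column generation method of \cite{DFR}.

\end{document}
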